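# Cumulative Activation in Undirected Social Networks Has Constant-Factor Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cumulative activation model of Shan, Chen, Li, Sun and Zhang, a user adopts a product when her probability of being reached by an independent cascade is at least her threshold. The number of adopters is not submodular. On general networks both seed minimization (SM-CA) and influence maximization (IM-CA) are very hard to approximate, and a guarantee was known only when every target must be activated.

We prove that on every network with symmetric influence probabilities, both problems have constant-factor approximations if thresholds are to be met up to an additive $\varepsilon$. The factor is polynomial in $1/\varepsilon$ and does not depend on the network, the thresholds, the budget or the coverage requirement. Under the randomized Exponential Time Hypothesis, neither the symmetry nor the slack can be dropped. The algorithms rest on a structure theorem for bond percolation on arbitrary finite graphs: for most nodes, the effect of any $k$ seeds is reproduced by one of $O_\varepsilon(k)$ sets of $O_\varepsilon(1)$ seeds.

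## 1 Introduction

People rarely adopt a product after hearing about it once. Suppose that a company posts a message every week through the same ambassadors, and that each message spreads by word of mouth. A user signs up if a large enough share of the messages reaches her. The company wants to gain a given number of users with few ambassadors, or as many users as possible with a given number of ambassadors.

Shan et al. [22] formalized this as *cumulative activation*, with messages following the independent cascade (IC) model [16], and called the two problems SM-CA and IM-CA. They gave a bicriteria $O(\ln n)$-approximation for SM-CA when all $n$ nodes must be activated. Their other theoretical results are negative. General SM-CA inherits the hardness of densest $k$-subgraph (D$k$S), and IM-CA is NP-hard to approximate within any factor $n^{1-\Omega(1)}$. They asked for algorithms with guarantees on classes of graphs closer to real networks.

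We give such algorithms for all *undirected* networks, meaning that the two ends of an edge influence each other with the same probability. We assume nothing about the topology, the degrees or the values of the probabilities. Our solutions meet the thresholds up to an additive $\varepsilon$ and are compared with optima that meet them exactly. For both problems the ratio is $\varepsilon^{-O(1)}$. For SM-CA with fixed $\varepsilon$, this is below even the logarithmic set cover barrier of the directed problem.

The hard directed instances rely on complementarity: $k$ seeds together activate far more than $k$ times as many nodes as any few seeds do. We show that symmetry rules this out. If $k$ seeds activate $r$ nodes, then some *bundle* of $O_\varepsilon(1)$ seeds activates $\Omega_\varepsilon(r/k)$ nodes with slack $\varepsilon$.

The main step is a theorem about percolation. When a typical node lies in a large cluster, a fixed fraction of that cluster consists of nodes to which it is connected with probability bounded below. In other words, a large cluster cannot be a thinly spread random subset of the network.

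In summary, this paper contributes:

- (a) the percolation theorem, valid at every scale on every finite graph (Theorem 1);
- (b) a reduction from arbitrary seed sets to bundles of bounded size (Theorem 2);
- (c) constant-factor algorithms for SM-CA and IM-CA (Theorems 3 and 4);
- (d) a proof that both symmetry and slack are needed (Theorem 5).

The exponent of $1/\varepsilon$ is large and we have not optimized it.

### 1.1 Related Work

Kempe et al. [16] showed that expected IC influence is submodular, so that the greedy algorithm applies. Without submodularity most results are negative. Li et al. [19] prove hardness for almost submodular threshold functions, and Schoenebeck and Tao [21] prove it on hierarchical networks. The related partial set multi-cover problem has a bicriteria approximation whose ratio grows with the largest covering requirement and with $\log^2 n$ [23]. We know of no earlier guarantee for IM-CA, or for SM-CA with partial coverage, on general undirected networks.

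Khanna and Lucier [17] introduced percolation arguments into the analysis of greedy influence maximization on undirected networks. De Azevedo and Hennebelle [4] recently used the Kozma–Nitzan inequality to bound the adaptivity gap there. Both papers concern the submodular objective. That inequality was conjectured in [18] and proved in 2026 by AI systems; see [7, 13, 15] for proofs and history. We use it once, in Lemma 2.

Theorem 1 is a quantitative relative of the uniqueness of the infinite cluster [2, 8] and of the giant cluster in finite transitive graphs [10]. It needs no transitivity, amenability or supercriticality. Percolation on general weighted graphs was studied by Aldous [3] and by Gladkov and Zimin [12]. We borrow the ghost field from [1], resampling along an exploration from [5, 12], continuous revealing of randomness from stochastic localization [11], and peeling from densest subgraph algorithms [9].

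*Paper organization.* Section 2 defines the problems. Section 3 proves the percolation theorem, and Section 4 derives the reduction to bundles. Section 5 contains the algorithms and the hardness result, and Section 6 concludes.

## 2 Model and Problem Definitions

An undirected network is a graph $G=(V,E)$ with $n\ge2$ nodes and a probability $p_{uv}=p_{vu}$ on each edge. In the IC model the seeds $S$ are active first. Each newly active node $u$ then has one independent chance, with probability $p_{uv}$, to activate each inactive neighbor $v$. Let $P_u(S)$ be the probability that $u$ is eventually reached.

The input also contains a target set $U\subseteq V$ and thresholds $\tau_u\in(0,1]$. A target $u$ is *cumulatively active* if $P_u(S)\ge\tau_u$, and *$\varepsilon$-active* if $P_u(S)\ge\tau_u-\varepsilon$. Let $\rho(S)$ and $\rho_\varepsilon(S)$ count the targets of these two kinds. Throughout, $0<\varepsilon\le1/2$.

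**Definition 1 (Seed minimization with cumulative activation).** Given an integer $1\le\eta\le|U|$, let $\mathrm{OPT}=\min\{|S|:\rho(S)\ge\eta\}$. An $(r,\varepsilon)$-approximation is a set $S$ with $\rho_\varepsilon(S)\ge\eta$ and $|S|\le r\cdot\mathrm{OPT}$.

**Definition 2 (Influence maximization with cumulative activation).** Given an integer $1\le k\le n$, let $\mathrm{OPT}=\max\{\rho(S):|S|\le k\}$. An $(r,\varepsilon)$-approximation is a set $S$ with $|S|\le k$ and $\rho_\varepsilon(S)\ge\mathrm{OPT}/r$.

### 2.1 Equivalence to Bond Percolation

Declare each edge *open* independently with its probability. Write $u\leftrightarrow S$ if an open path joins $u$ to $S$, and let $C_u$ be the node set of the open cluster of $u$. A cascade tries each edge at most once, so $P_u(S)=\Pr(u\leftrightarrow S)$.

We use four known inequalities. They hold on every finite graph, and extend to edge probabilities $0$ and $1$ by continuity.

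- **Harris** [14]. Two increasing functions of the set of open edges have nonnegative covariance, as do two decreasing functions.
- **BK** [6]. The probability that there are $i$ edge-disjoint open paths from a set $X$ to a set $Y$ is at most $\Pr(X\leftrightarrow Y)^i$.
- **BHK** [5]. For a node $u$ and a set $T$, conditionally on $u\not\leftrightarrow T$, two increasing functions of $C_u$ have nonnegative covariance.
- **Kozma–Nitzan** [15, inequality (1)]. For nodes $y,b$ and a nonempty set $B$, we have $\Pr(y\leftrightarrow b)\ge\Pr(y\leftrightarrow B)\min_{a\in B}\Pr(a\leftrightarrow b)$.

Our algorithms estimate expectations of $[0,1]$-valued functions by fresh Monte Carlo simulations. We analyze them for arbitrary estimates within the stated tolerances. By Hoeffding's inequality, polynomially many simulations make the probability that any tolerance is exceeded negligible. "With high probability" means with probability $1-O(1/n)$.

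### 2.2 Comparison with Directed Networks

**Example 1.** Take $k$ hubs and, for each pair of hubs, a target with threshold $3/4$ that is joined to both with probability $1/2$.

If the edges point from hubs to targets, the hubs activate $\binom k2$ targets. Any $t$ seeds activate at most $\binom t2+t$, even with slack $1/5$.

If the edges are undirected, each target links its two hubs with probability $1/4$. All hubs then lie in one cluster with probability $1-o(1)$, and a single seed gives every target probability $3/4-o(1)$.

Thus the targets that create complementarity also carry influence between the seeds. In general this happens along long paths shared by many targets, and the next section controls that situation.

## 3 Large Clusters Are Predictable

Fix a nonempty set $A\subseteq V$ and let $N_u=|C_u\cap A|$. For a real scale $m\ge1$, define
$$\kappa_m(u,v)=\mathbb E\big[\mathbf 1\{u\leftrightarrow v\}\,e^{-N_u/m}\big].$$
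This kernel is symmetric and nondecreasing in $m$.

**Theorem 1.** *There is an absolute integer $c_0\ge1$ with the following property. Let $0<\alpha\le1/2$ and $\gamma=\alpha^{c_0}$. Call $a\in A$ **thin** at scale $m$ if $m\le N_a<2m$ and fewer than $\gamma m$ nodes $v\in C_a\cap A$ satisfy $\kappa_m(a,v)\ge\gamma$. Then the expected number of thin nodes is at most $\alpha|A|$.*

For the proof, add a *ghost* node $b$, joined to each node of $A$ with probability $1-e^{-1/m}$. In this section connections refer to the enlarged graph $G^+$, while $N_u$ and thinness still refer to $G$. The cluster of $u$ is the same in both graphs when $u\not\leftrightarrow b$. Writing $\kappa=\kappa_m$, we have $\kappa(u,v)=\Pr(u\leftrightarrow v,\ u\not\leftrightarrow b)$. BHK, conditionally on $v\not\leftrightarrow b$, gives
$$\kappa_m(u,w)\ge\kappa_m(u,v)\,\kappa_m(v,w).\tag{1}$$

For $W\subseteq V$, let $\Pr^W$ denote percolation on $G^+-W$. Put $\theta_u^W=\Pr^W(u\leftrightarrow b)$, with $\theta_u^W=0$ for $u\in W$, and put $\theta_u=\theta_u^\emptyset$. We fix the parameters
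$$\beta=\frac{\alpha}{40},\quad Q=8\ln\frac1\beta,\quad \xi=\beta^{15},\quad M=\Big\lceil\frac{49}{\xi^2\beta^2}\Big\rceil,\quad\delta=M^{-2}.$$
Choose $c_0$ so large that, for all $\alpha\le1/2$,
$$\gamma\le\delta^2\qquad\text{and}\qquad\gamma\,(1+MQ/\xi^2)\le\beta.\tag{2}$$
Two nodes $u,v\in V$ are *near* if $u=v$ or $\kappa(u,v)\ge\delta$.

The idea is as follows. A cluster that contains $a$ and avoids $b$ blocks all of $a$'s routes to $b$. We reveal the cluster gradually and follow the expected damage to each node. An edge can create substantial new damage only near boundedly many nodes, and only by moving the probability that the cluster avoids $b$. That probability is a bounded martingale, so its total movement is limited.

### 3.1 A Continuous Exploration

The *exploration from $o$* starts with $W=\{o\}$. As long as $b\notin W$ and some edge $wy$ with $w\in W$ and $y\notin W$ has a positive parameter, take the first such edge in a fixed order. Let its parameter move as a Brownian motion until it reaches $0$ or $1$. If it reaches $1$, add $y$ to $W$. When the exploration ends, sample the configuration from the final parameters.

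Let $W_t$, $\Pr_t$ and $\mathcal F_t$ be the explored set, the product measure and the history at time $t$. For every function $F$ of the configuration, $\mathbb E_tF$ is affine in the moving parameter, so it is a bounded continuous martingale. Hence the final configuration has the original law, and $\Pr_t$ is its conditional law given $\mathcal F_t$, also at stopping times.

Under $\Pr_t$ the set $W_t$ is almost surely connected, and edges with no end in $W_t$ have their original probabilities. If the exploration ends without reaching $b$, then $W=C_o$. We write
$$\mathcal D=\{o\not\leftrightarrow b\},\qquad q_t=\Pr\nolimits_t(\mathcal D).$$

**Lemma 1.** *Let $o,a\in V$ and $0<\zeta<1$. Let $\mathcal E$ be the event that $q_t\le\zeta$ at some time, so that $\mathcal E^c\subseteq\mathcal D$. Put $\Delta_a=(\theta_a-\theta_a^{C_o})\mathbf 1_{\mathcal E^c}$. Then*
$$\Pr(\mathcal D\cap\mathcal E)\le\zeta,\qquad \mathbb E\Delta_a\le\zeta^{-1}\Pr(a\in C_o,\ \mathcal D\cap\mathcal E).\tag{3}$$
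*Consequently,*
$$\operatorname{Cov}\big(\mathbf 1\{o\leftrightarrow b\},\mathbf 1\{a\leftrightarrow b\}\big)=\mathbb E\big[\theta_a-\theta_a^{C_o};\mathcal D\big]\le2\sqrt{\kappa(o,a)}.\tag{4}$$

A qualitative form of (4) was conjectured in [12]. Here it is only a tool.

*Proof.* If $q_0\le\zeta$, then (3) is trivial. Otherwise let $T$ be the first time at which $q_t=\zeta$ or the exploration ends. Then $\Pr(\mathcal D\cap\mathcal E)=\zeta\Pr(\mathcal E)\le\zeta$.

On $\mathcal E^c$ we have $\Pr_T(a\leftrightarrow b)=\theta_a^{C_o}$. On $\mathcal E$, let $Y$ be the cluster of $b$ in $G^+-W_T$. Let $\mathcal H$ be the event that an open path avoiding $Y$ joins $a$ to $W_T$. If $a\leftrightarrow b$, then $a\in Y$ or $\mathcal H$ occurs.

Given $Y$, the event $\mathcal H$ depends on the edges with no end in $Y$, while $\mathcal D$ says that all edges between $W_T$ and $Y$ are closed. The two events are therefore conditionally independent, and both conditional probabilities decrease with $Y$. Harris's inequality gives
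$$\zeta\Pr\nolimits_T(\mathcal H)\le\Pr\nolimits_T(\mathcal H\cap\mathcal D)\le\Pr\nolimits_T(a\in C_o,\mathcal D).$$
So $\Pr_T(a\leftrightarrow b)\le\theta_a+\zeta^{-1}\Pr_T(a\in C_o,\mathcal D)$ on $\mathcal E$. Substituting both cases into $\theta_a=\mathbb E[\Pr_T(a\leftrightarrow b)]$ proves (3).

The identity in (4) follows by conditioning on $C_o$. By (3), its value is at most $\kappa(o,a)/\zeta+\zeta$. Optimizing over $\zeta$ finishes the proof. ∎

### 3.2 The Effect of One Edge

The next lemma says that conditioning on $y\leftrightarrow b$ helps only nodes near a bounded set, however unlikely this event is.

**Lemma 2.** *For every $W\subseteq V$ and $y\in V\setminus W$ there is a set $Z(W,y)\subseteq V$ of at most $M$ nodes such that every $a\in V$ with $\theta_a^W\ge\beta$ satisfies*
$$\Pr\nolimits^W(a\leftrightarrow b,\ y\leftrightarrow b)-\theta_a\theta_y^W\le\theta_y^W\big(\xi+\mathbf 1\{a\text{ is near a node of }Z(W,y)\}\big).$$

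*Proof.* Denote the left side by $x_a$. Clearly $x_a\le\theta_y^W$. Among the nodes with $\theta_a^W\ge\beta$ and $x_a>\xi\theta_y^W$, take a maximal set in which no two distinct nodes are near, and call it $Z(W,y)$. It suffices to show that it has no subset $B$ of size $M$. Suppose that it does.

Attach a new leaf $y'$ to $y$ in $G^+-W$ by an edge of probability $1/2$. Explore this graph from $y'$, and call the final configuration $\omega$. The martingale $\Pr_t(y'\leftrightarrow B\cup\{b\})$ starts at a value at most $1/2$ and ends at $0$ or $1$. Let $T$ be the first time it equals $1/2$. The event $y'\leftrightarrow b$ implies $T<\infty$. By optional stopping and the Kozma–Nitzan inequality,
$$\Pr(T<\infty)=\Pr\nolimits^W(y\leftrightarrow B\cup\{b\})\le\theta_y^W/\beta.\tag{5}$$

Condition on $\mathcal F_T$ with $T<\infty$. The explored set $W_T$ is disjoint from $B\cup\{b\}$. Define a configuration $\omega'$ on all of $G^+$ by keeping $\omega$ on the edges with no end in $W\cup W_T$, and sampling all other edges afresh with their original probabilities. Conditionally, $\omega'$ is ordinary percolation on $G^+$. Consider three counts.

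- Let $X_0$ count the nodes of $B$ connected to $b$ in $\omega'$. Its mean is $\sum_{a\in B}\theta_a$. By (4), its variance is at most $M/4+2M^2\sqrt\delta=9M/4$.
- Let $X_1$ count the ordered pairs of distinct nodes of $B$ that are connected in $\omega'$ to each other but not to $b$. Its mean is at most $M^2\delta=1$.
- Let $X_2$ be the largest number of edge-disjoint $\omega$-open paths from $W_T$ to $B$. By BK, its mean is at most $\sum_{i\ge1}2^{-i}=1$.

Suppose that $a\in B$ is connected to $b$ in $\omega$ but not in $\omega'$. Its cluster outside $W\cup W_T$ is the same in both configurations and misses $b$, so it has an $\omega$-open edge to $W_T$. With at most $X_1$ exceptions, such nodes lie in distinct clusters of this kind, and so they give edge-disjoint paths. Thus at most $X_0+X_1+X_2$ nodes of $B$ are connected to $b$ in $\omega$. It follows that
$$\frac12\sum_{a\in B}x_a=\mathbb E\Big[\sum_{a\in B}\big(\mathbf 1\{a\leftrightarrow b\text{ in }\omega\}-\theta_a\big);\ y'\leftrightarrow b\Big]\le\Pr(T<\infty)\Big(\tfrac32\sqrt M+2\Big).$$
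By (5), $\sum_{a\in B}x_a\le7\sqrt M\,\theta_y^W/\beta\le M\xi\theta_y^W$. This contradicts the choice of $B$. ∎

Return to the exploration of $G^+$ from $o$. For $a\in V$ with $\theta_a\ge2\beta$, define the truncated damage and its martingale by
$$F_a(W)=\theta_a-\max\{\theta_a^W,\beta\},\qquad z_a(t)=\mathbb E_t[F_a(C_o);\mathcal D].$$
The function $F_a$ is increasing and satisfies $0\le F_a(W)\le\theta_a-\theta_a^W$. It is at least $\beta$ when $a\in W$.

**Lemma 3.** *While an edge is moving, there are weights $w(v)\ge0$ on $V$ with total at most $M$, and numbers $\lambda_a$, all determined when the edge starts to move, such that*
$$dz_a=\lambda_a\,dq,\qquad\lambda_aq\le z_a,\qquad\lambda_a\ge-\xi-\pi_a,$$
*where $\pi_a=\min\{1,\sum_{v\text{ near }a}w(v)\}$.*

*Proof.* Let $y$ be the unexplored end of the moving edge. Use superscripts $0$ and $1$ for the values obtained by setting its parameter to $0$ and $1$. Opening the edge replaces $C_o$ by $C_o\cup C_y$, so
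$$q^0-q^1=\mathbb E^0[\theta_y^{C_o};\mathcal D],\qquad z_a^1=\mathbb E^0[F_a(C_o\cup C_y);\mathcal D,\ y\not\leftrightarrow b].$$
Both $F_a(C_o)$ and $1-\theta_y^{C_o}$ increase with $C_o$. By monotonicity of $F_a$ and BHK,
$$q^0z_a^1\ge q^0\,\mathbb E^0\big[F_a(C_o)(1-\theta_y^{C_o});\mathcal D\big]\ge z_a^0q^1.\tag{6}$$

For a bound in the other direction, condition on $C_o=W$ with $b\notin W$. Set $Z(W,y)=\emptyset$ if $y\in W\cup\{b\}$. We claim that
$$\mathbb E^0\big[F_a(W\cup C_y);y\not\leftrightarrow b\mid C_o=W\big]\le F_a(W)+\theta_y^W\big(\xi+\mathbf 1\{a\text{ is near a node of }Z(W,y)\}\big).\tag{7}$$
If $y\in W\cup\{b\}$ or $\theta_a^W<\beta$, the left side is at most $F_a(W)$. Otherwise it is at most
$$\theta_a(1-\theta_y^W)-\Pr\nolimits^W(a\leftrightarrow b,\ y\not\leftrightarrow b)=F_a(W)+\Pr\nolimits^W(a\leftrightarrow b,\ y\leftrightarrow b)-\theta_a\theta_y^W,$$
and Lemma 2 gives (7).

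If $q^0=q^1$, then (6) and (7) give $z_a^0=z_a^1$, and we take $w=0$ and $\lambda_a=0$. Otherwise put
$$\lambda_a=\frac{z_a^0-z_a^1}{q^0-q^1},\qquad w(v)=\frac{\mathbb E^0\big[\theta_y^{C_o}\mathbf 1\{v\in Z(C_o,y)\};\mathcal D\big]}{q^0-q^1}.$$
Averaging (7) gives $-\lambda_a\le\xi+\pi_a$. Both $z_a$ and $q$ are affine in the moving parameter, so $z_a-\lambda_aq$ stays constant. By (6) this constant is nonnegative. ∎

### 3.3 Proof of Theorem 1

Let $A'=\{a\in A:2\beta\le\theta_a\le1-2\beta\}$. Since $1-\theta_a=\mathbb Ee^{-N_a/m}$, a node $a\in A\setminus A'$ satisfies $\Pr(m\le N_a<2m)\le2e^2\beta\le\alpha/2$. So it suffices to bound the expected number of thin nodes in $A'$ by $\alpha|A|/2$.

For $o\in A$, let $Y_o$ be the number of thin nodes in $C_o\cap A'$ if $o\not\leftrightarrow b$, and $0$ otherwise. Then $Y_o<2m$, and
$$\sum_{o\in A}\mathbb EY_o=\sum_{a\in A'}\mathbb E\big[N_ae^{-N_a/m};a\text{ thin}\big]\ge\frac m4\sum_{a\in A'}\Pr(a\text{ thin}).$$
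It therefore suffices to prove $\mathbb EY_o\le5\beta m=\alpha m/8$ for each $o$.

Explore from $o$, and use Lemma 1 with $\zeta=\xi/2$. Define the clock $I_t=\int_0^tq^{-2}\,d\langle q\rangle$. Let $\sigma$ be the first time at which $q\le\zeta$, or $I=Q$, or the exploration ends. Let $\mathcal G=\{q_\sigma>\zeta,\ I_\sigma<Q\}$. On $\mathcal G$, the exploration ends at $\sigma$ and $\mathcal D$ holds. We split $Y_o$ into three parts.

**Outside $\mathcal G$.** By Itô's formula, $\sqrt q\,e^{I/8}$ is a bounded martingale up to time $\sigma$. Hence
$$\Pr(\mathcal D\setminus\mathcal G)=\mathbb E[q_\sigma;\mathcal G^c]\le\zeta+\mathbb E[\sqrt{q_\sigma};I_\sigma=Q]\le\zeta+e^{-Q/8}=\zeta+\beta.$$
This part contributes at most $2m(\zeta+\beta)\le3\beta m$.

**Exposed nodes.** Let $L_a(t)=\int_0^t\pi_a\,dI$. Call $a$ *exposed* if $a$ is near $o$ or $L_a(\sigma)\ge\xi^2$.

For any $v$, at most $\gamma m$ of the nodes counted by $Y_o$ are near $v$. Indeed, let $a$ be one of them. Each other one, say $a'$, has $\kappa(a,a')\ge\delta^2\ge\gamma$ by (1). Also $\kappa(a,a)=1-\theta_a\ge\gamma$. The bound follows because $a$ is thin.

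The weights in Lemma 3 have total at most $M$, and $I_\sigma\le Q$. So the sum of $L_a(\sigma)$ over the nodes counted by $Y_o$ is at most $\gamma mMQ$. By (2), at most $\gamma m(1+MQ/\xi^2)\le\beta m$ of these nodes are exposed.

**Unexposed nodes on $\mathcal G$.** Fix $a\in A'$ not near $o$. By (4), $z_a(0)\le2\sqrt\delta<\xi$. Let $s$ be the first time that $z_a=\xi$. Let $\sigma_a$ be the minimum of $\sigma$ and the first time that $L_a=\xi^2$. If $\mathcal G$ holds and $a\in C_o$ is unexposed, then $\sigma_a=\sigma$, and so
$$s\le\sigma_a\qquad\text{and}\qquad z_a(\sigma_a)\ge\beta.\tag{8}$$

We bound the probabilities of these two events in turn. For $t\le\sigma$,
$$z_a(t)\le\mathbb E[\Delta_a\mid\mathcal F_t]+\Pr(\mathcal D\cap\mathcal E\mid\mathcal F_t)\le\mathbb E[\Delta_a\mid\mathcal F_t]+\xi/2.$$
The maximal inequality for nonnegative martingales gives $\Pr(s\le\sigma_a)\le2\,\mathbb E\Delta_a/\xi$.

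By Lemma 3,
$$d\langle z_a\rangle=\lambda_a^2q^2\,dI\le(z_a^2+2\xi^2+2\pi_a)\,dI.$$
So the drift of $e^{-I}z_a^2$ is at most $2\xi^2\,dI+2\,dL_a$. On the event $s\le\sigma_a$, optional stopping gives
$$\mathbb E[z_a(\sigma_a)^2\mid\mathcal F_s]\le e^Q(3+2Q)\,\xi^2.$$
By Markov's inequality, (8) has probability at most $2\xi e^Q(3+2Q)\beta^{-2}\,\mathbb E\Delta_a$.

The ghost edges ensure that $\Pr(\mathcal D,N_o>x)\le e^{-x/m}$. Together with (3), this gives
$$\sum_{a\in A}\mathbb E\Delta_a\le\frac1\zeta\mathbb E[N_o;\mathcal D\cap\mathcal E]\le\frac1\zeta\int_0^\infty\min\{\zeta,e^{-x/m}\}\,dx=m\ln\frac e\zeta.$$
Since $\beta\le1/80$, both $3+2Q$ and $\ln(e/\zeta)$ are at most $1/\beta$. Also $e^Q=\beta^{-8}$ and $\xi=\beta^{15}$. So this part contributes at most $2\beta^3m\le\beta m$.

The three parts sum to at most $5\beta m$, as required. ∎

## 4 Reduction to Small Bundles

From now on there is no ghost. A *plan* for $A$ assigns a set $T(a)\subseteq V$ to each $a\in A$. Its *width* is $\max_a|T(a)|$, and its *count* is the number of distinct nonempty sets it uses. Its *loss at $m$* and its *loss against $S$* are, respectively,
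$$\frac1{|A|}\sum_{a\in A}\Pr\big(N_a\ge m,\ a\not\leftrightarrow T(a)\big),\qquad\frac1{|A|}\sum_{a\in A}\Pr\big(a\leftrightarrow S,\ a\not\leftrightarrow T(a)\big).$$
At most $|S|$ clusters meet $S$, so
$$\text{loss against }S\ \le\ \text{loss at }m+|S|\,m/|A|.\tag{9}$$
Our plans are random. The bounds on width and count always hold, and the bounds on loss hold in expectation.

We first handle a bounded range of scales.

**Lemma 4.** *Let $m\ge1$ and let $J\ge2$ be an integer. Put $\gamma=J^{-2c_0}$, $m_1=2^Jm$ and $m_2=4^Jm$. In time polynomial in $n$ and $J$, one can sample disjoint groups $X\subseteq A$ and seed sets $T_X$ such that:*

*(a) there are at most $2|A|/(\gamma m)$ groups, and $|T_X|\le\gamma^{-6}$;*

*(b) $\kappa_{m_1}(a,a')\ge\gamma^6$ for all $a,a'$ in the same group;*

*(c) the following sum has expectation at most $3|A|/J$:*
$$\sum_X\sum_{a\in X}\Pr(m\le N_a<m_2,\ a\not\leftrightarrow T_X)+\sum_{a\text{ ungrouped}}\Pr(m\le N_a<m_1).$$

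*Proof.* Call $m,2m,\dots,2^{J-1}m$ the *low scales*. For each low scale $s$, estimate $\kappa_s$ within $\gamma/4$. This gives balls $B_s(a)\subseteq A$ that contain every $v\in A$ with $\kappa_s(a,v)\ge\gamma$, and only nodes with $\kappa_s(a,v)\ge\gamma/2$.

Call $a\in A$ *rich* at $s$ if $|B_s(a)|\ge\gamma s$. Choose a maximal set $R_s$ of rich nodes with pairwise disjoint balls. Then $|R_s|\le|A|/(\gamma s)$.

A node that is rich at no low scale stays ungrouped. For any other node $a$, take the least low scale $s$ at which it is rich, and a node $z\in R_s$ whose ball meets $B_s(a)$. Nodes with the same pair $(s,z)$ form a group. By (1), $\kappa_s(z,a)\ge\gamma^2/4\ge\gamma^3$, and a second application of (1) gives (b).

For the group $X$ with pair $(s,z)$, run $\gamma^{-6}$ independent cascades from $z$. From each, put one uniformly random reached node of $A$ into $T_X$. Summing $|R_s|$ over $s$ gives (a). Each sampled node has the law $\mu$ on $A$ given by
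$$\mu(v)=\mathbb E\big[\mathbf 1\{z\leftrightarrow v\}/N_z\big].$$
For every $s'\ge1$ we have $\mu(v)\ge\kappa_{s'}(z,v)/s'$, because $1/x\ge e^{-x/s'}/s'$.

For (c), apply Theorem 1 with $\alpha=J^{-2}$ at the $2J$ scales $m,2m,\dots,m_2/2$. Thin nodes contribute at most $2|A|/J$. Now fix a configuration in which $s'\le N_a<2s'$ for one of these scales $s'$, and $a$ is not thin.

If $s'$ is low, then $a$ is rich at $s'$. So this configuration contributes nothing for an ungrouped node. If $a$ lies in the group with pair $(s,z)$, then $s\le s'$. By (1), at least $\gamma s'$ nodes $v\in C_a\cap A$ satisfy $\kappa_{s'}(z,v)\ge\gamma^4$. Hence $\mu(C_a)\ge\gamma^5$, and $T_X$ misses $C_a$ with probability at most $e^{-1/\gamma}\le1/J$. ∎

The next lemma makes the width constant at a polynomial cost in the count.

**Lemma 5.** *There is an absolute integer $c_1\ge1$ with the following property. Given $K\ge1$ and a set $S$ with $|S|\le K$, one can sample, in time polynomial in $n$ and $K$, a plan for $A$ with width at most $\varepsilon^{-c_1}$, count at most $K^4$, and expected loss against $S$ at most $\varepsilon$.*

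*Proof.* If $K\le\varepsilon^{-c_1}$, assign $S$ to every node. Otherwise $K>2^{c_1}$, which is as large as we need. Put $\nu=1/(30c_0)$, $J=\lceil K^\nu\rceil$ and $m=|A|/(JK)$.

We first build a plan with width at most $\sqrt K$, count at most $K^2$ and expected loss against $S$ at most $4K^{-\nu}$. If $m<1$, take $T(a)=\{a\}$. Otherwise apply Lemma 4, give $T_X$ to the members of $X$, and give $\emptyset$ to ungrouped nodes. The width is at most $J^{12c_0}\le\sqrt K$, and the count is at most $2J^{2c_0+1}K\le K^2$. Since $2^J>JK$, we have $m_1>|A|$. So Lemma 4(c) and (9) bound the expected loss by $4/J$.

Now recurse on each class of nodes sharing a nonempty set, with that set in place of $S$ and $\sqrt K$ in place of $K$. By induction the final count is at most $K^2(\sqrt K)^4=K^4$. The losses of the rounds add up by a union bound. Their total expectation is at most $\sum_{i\ge0}4(\varepsilon^{c_1\nu})^{2^i}$, which is at most $\varepsilon$ if $c_1$ is large enough. ∎

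We now obtain constant width and linear count together. Plans for much larger scales use so few sets that we can afford to apply Lemma 5 to them.

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. For every nonempty $A\subseteq V$ and every $m\ge1$, one can sample, in time polynomial in $n$ and $1/\varepsilon$, a plan with width at most $\varepsilon^{-c_2}$, count at most $\varepsilon^{-c_2}|A|/m$, and expected loss at $m$ at most $\varepsilon$.*

*Proof.* Let $c=(12c_0+2)(c_1+1)$. For an integer $J$, write
$$\gamma=J^{-2c_0},\qquad J'=J^2\gamma^{-6},\qquad K=(J')^c.$$
Fix $J_0\ge11$ such that
$$K^5(J')^{c_1+1}\le2^J\quad\text{for all }J\ge J_0.\tag{10}$$
We claim that for all $J\ge J_0$ and $m\ge1$ there is a plan with width at most $J^c$, count at most $J^c|A|/m$, and expected loss at $m$ at most $4/J$. The theorem follows by taking $J=\max\{J_0,\lceil4/\varepsilon\rceil\}$.

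We use induction on the number of doublings of $m$ needed to exceed $|A|$, for all $J$ at once. If $m>|A|$, the empty plan works.

*Construction.* Let $m_1=2^Jm$ and $m_2=4^Jm$. For $i=1,2$, take the plan that induction gives for $(J',m_i)$. It has width at most $K$. Apply Lemma 5, with accuracy $1/J'$, to each class of nodes sharing a nonempty set. This yields a plan $T_i$ with
$$\text{width}\le(J')^{c_1},\qquad\text{count}\le K^5|A|/m_i,\qquad\text{expected loss at }m_i\le5/J'.$$

Next apply Lemma 4 with $m$ and $J$. For an ungrouped node, put $T(a)=T_1(a)$. In each group $X$, choose a uniformly random representative $u$, and put $T(a)=T_X\cup T_2(u)$ for all $a\in X$.

The width is at most $\gamma^{-6}+(J')^{c_1}\le J^c$. By (10), the count is at most $(2/\gamma+1)|A|/m\le J^c|A|/m$.

*Loss.* The terms covered by Lemma 4(c) contribute at most $3/J$. Ungrouped nodes with $N_a\ge m_1$ contribute at most $5/J'$. It remains to treat grouped nodes with $N_a\ge m_2$. Define
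$$\ell(a,u)=\Pr\big(N_a\ge m_2,\ a\not\leftrightarrow T_2(u)\big),\qquad f(u)=\mathbb E\big[e^{-N_u/m_1};\ u\leftrightarrow T_2(u)\big].$$
Let $a$ and $u$ be in the same group. BHK, conditionally on $a\not\leftrightarrow T_2(u)$, gives
$$\ell(u,u)\ge\Pr\big(u\in C_a,\ N_a\ge m_2,\ a\not\leftrightarrow T_2(u)\big)\ge\ell(a,u)\Pr\big(u\in C_a,\ a\not\leftrightarrow T_2(u)\big).$$
The last probability is at least $\kappa_{m_1}(a,u)-f(u)\ge\gamma^6-f(u)$. Therefore
$$\ell(a,u)\le\gamma^{-6}\big(\ell(u,u)+f(u)\big).\tag{11}$$

The plan $T_2$ uses at most $(J')^{c_1}K^5|A|/m_2$ seeds in total, so at most that many clusters meet its seeds. Each such cluster contributes at most $\max_x xe^{-x/m_1}\le m_1$ to $\sum_{u\in A}f(u)$. By (10), this sum is at most $|A|/J'$.

Average (11) over the representatives and sum over $a$. The remaining expected loss is at most $\gamma^{-6}\cdot6/J'=6/J^2$. The total is at most $3/J+11/J^2\le4/J$.

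*Running time.* A recursive call is nontrivial only if its parent has $2^J\le n$, and $J$ is at least squared in each call. So there are polylogarithmically many calls, and all values of $J$, $J'$ and $K$ are polynomial in $1/\varepsilon$ and $\log n$. ∎

**Corollary 1.** *For all nonempty $S,A\subseteq V$ there are at most $\varepsilon^{-O(1)}|S|$ sets, each with at most $\varepsilon^{-O(1)}$ nodes, such that all but $\varepsilon|A|$ nodes $a\in A$ satisfy $P_a(T)\ge P_a(S)-\varepsilon$ for one of these sets $T$.*

*Proof.* Let $m=\varepsilon^2|A|/(2|S|)$. If $m<1$, use singletons. Otherwise Theorem 2 with accuracy $\varepsilon^2/2$, together with (9), gives a plan with loss against $S$ at most $\varepsilon^2$. Apply Markov's inequality. ∎

## 5 Algorithms and Hardness Results

Put $\varepsilon_0=\varepsilon/6$. Outside the calls to Theorem 2, all estimates in this section have tolerance $\varepsilon_0$. A set $T$ *certifies* a target $u$ if the estimate of $P_u(T)$ is at least $\tau_u-5\varepsilon_0$. A certified target is $\varepsilon$-active. A target with $P_u(T)\ge\tau_u-4\varepsilon_0$ is certified.

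### 5.1 Finding a Bundle

We do not know which targets an optimal solution activates. Procedure 1 finds a substitute for them by peeling.

> **Procedure 1: Bundle**
> 1. Make $\{u\}$ a candidate for every $u\in U$.
> 2. For each power of two $m$ with $1\le m\le n$:
>    - Set $A=U$. While some $a\in A$ has an estimate of $\Pr(|C_a\cap A|\ge m)$ below $\tau_a-2\varepsilon_0$, delete it from $A$.
>    - If $A\ne\emptyset$, sample $O(\log n)$ independent plans from Theorem 2 for $A$ and $m$, with accuracy $\varepsilon_0/4$. Make all their sets candidates.
> 3. Return a candidate that certifies the most targets.

**Lemma 6.** *There is an integer $\Lambda=\varepsilon^{-O(1)}$ with the following property. For $U\neq\emptyset$, Bundle runs in time polynomial in $n$ and $1/\varepsilon$, and returns at most $\Lambda$ seeds that certify at least one target. With probability at least $1-n^{-10}$, they certify at least $\rho(S^*)/(\Lambda|S^*|)$ targets for every nonempty $S^*\subseteq V$.*

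*Proof.* Let $H=(\varepsilon_0/4)^{-c_2}$ and $\Lambda=\lceil16H/\varepsilon_0\rceil$. Every candidate has at most $H$ nodes.

After peeling, each $a\in A$ satisfies $\Pr(N_a\ge m)\ge\tau_a-3\varepsilon_0$. By Markov's inequality, a sampled plan has loss at most $\varepsilon_0/2$ with probability at least $1/2$. In that case at least half of the nodes $a\in A$ satisfy $P_a(T(a))\ge\tau_a-4\varepsilon_0$. With the stated probability, we obtain such a plan for every $m$ with $A\ne\emptyset$.

Let $k=|S^*|$ and $r=\rho(S^*)$. If $r<2k/\varepsilon_0$, a singleton suffices. Otherwise consider the value of $m$ with $\varepsilon_0r/(4k)<m\le\varepsilon_0r/(2k)$.

For a deleted node $a$, let $A_a$ be the set $A$ just before its deletion. If $S^*$ cumulatively activates $a$, then
$$\Pr\big(a\leftrightarrow S^*,\ |C_a\cap A_a|<m\big)>\varepsilon_0.$$
In any configuration, each cluster meeting $S^*$ contains fewer than $m$ deleted nodes for which this event occurs. Indeed, if $a$ is the first of them to be deleted, then $A_a$ contains them all. So at most $km/\varepsilon_0\le r/2$ cumulatively active targets are deleted, and $|A|\ge r/2\ge m$.

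The plan uses at most $H|A|/m+1\le2H|A|/m$ sets, counting the empty set. One of them therefore certifies at least $m/(4H)\ge r/(\Lambda k)$ targets. ∎

A *greedy round* calls Bundle on the remaining targets, adds the returned seeds to the solution, and removes the targets they certify.

### 5.2 Seed Minimization with Cumulative Activation (SM-CA)

Greedy rounds alone would lose a factor $\ln n$. Algorithm 2 avoids this by treating a batch of rounds as a trial. If the trial falls short, its seeds are discarded, and one of the targets it certified becomes a permanent seed.

> **Algorithm 2: SM-CA with a guess $k$ for OPT**
> 1. Set $T=\emptyset$.
> 2. Let $U'$ be the set of targets that $T$ does not certify, and let $r=\eta-|U\setminus U'|$. If $r\le0$, return $T$.
> 3. Run $2\Lambda k$ greedy rounds on $U'$, stopping early if no target remains. Let $S'$ be the chosen seeds and $X\subseteq U'$ the certified targets.
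> 4. If $|X|\ge r$, return $T\cup S'$. Otherwise add a uniformly random node of $X$ to $T$ and go to step 2.

**Theorem 3.** *On undirected networks, SM-CA has a randomized algorithm that runs in time polynomial in $n$ and $1/\varepsilon$ and, with high probability, returns an $(\varepsilon^{-O(1)},\varepsilon)$-approximation. This holds for every coverage requirement $\eta$.*

*Proof.* Run Algorithm 2 $O(\log n)$ times for each $k\le n$, and return the smallest output. A target in $T$ is certified by $T$, so step 4 always adds a new node. Hence each run has at most $n+1$ iterations. Every output makes at least $\eta$ targets $\varepsilon$-active. There are $O(n^3\log n)$ calls to Bundle, so with high probability none of them fails.

Let $S^*$ be optimal and consider a run with $k=|S^*|$. In one iteration, let $A^*$ be the set of targets in $U'$ that $S^*$ cumulatively activates. Then $|A^*|\ge r$.

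Suppose that $|X\cap A^*|\le r/2$. Then at least $r/2$ members of $A^*$ remained in every round. By Lemma 6, every round certified at least $r/(2\Lambda k)$ targets, so $|X|\ge r$. Consequently, whenever step 4 adds a node, that node lies in $A^*$ with probability at least $1/2$.

Let $\Psi(T)\in[0,k]$ be the expected number of clusters that meet $S^*$ but not $T$. Adding $a$ to $T$ decreases $\Psi$ by exactly $\Pr(a\leftrightarrow S^*,\ a\not\leftrightarrow T)$. For $a\in A^*$, this is at least $P_a(S^*)-P_a(T)>4\varepsilon_0$. So the expected number of additions before any call fails is at most $k/(2\varepsilon_0)$.

By Markov's inequality, with high probability one of the runs ends with $|T|\le k/\varepsilon_0$. Its output has at most $(2\Lambda^2+6/\varepsilon)\,k$ seeds. ∎

### 5.3 Influence Maximization with Cumulative Activation (IM-CA)

**Theorem 4.** *On undirected networks, IM-CA has a randomized algorithm that, with high probability, returns an $(\varepsilon^{-O(1)},\varepsilon)$-approximation. Its running time is polynomial in $n$ for each fixed $\varepsilon$, and polynomial in $n$ and $1/\varepsilon$ when $k\ge\Lambda$. Moreover, for every $k$, in time polynomial in $n$ and $1/\varepsilon$ one can find, with high probability, a set $S$ of $\varepsilon^{-O(1)}k$ seeds with $\rho_\varepsilon(S)\ge(1-\varepsilon)\mathrm{OPT}$.*

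*Proof.* Suppose that $x$ targets have been removed. An optimal set cumulatively activates at least $\mathrm{OPT}-x$ of the remaining ones. By Lemma 6, the next greedy round certifies at least $(\mathrm{OPT}-x)/(\Lambda k)$ targets. So $t$ rounds use at most $t\Lambda$ seeds and certify at least $(1-e^{-t/(\Lambda k)})\,\mathrm{OPT}$ targets.

If $k\ge\Lambda$, take $t=\lfloor k/\Lambda\rfloor\ge k/(2\Lambda)$. This respects the budget and certifies at least $\mathrm{OPT}/(4\Lambda^2)$ targets. If $k<\Lambda$, try all sets of size $k$ and return one that certifies the most targets. For the last statement, take $t=\lceil\Lambda k\ln(1/\varepsilon)\rceil$. ∎

### 5.4 Both Assumptions Are Needed

Case (i) below is essentially the reduction of Shan et al. [22], which tolerates constant slack. Case (ii) adapts it to undirected networks.

**Theorem 5.** *Suppose that SM-CA or IM-CA has a polynomial-time $(r,\varepsilon)$-approximation either (i) on directed networks with $\varepsilon=1/5$, or (ii) on undirected $n$-node networks with $\varepsilon=1/(16n)$. Then D$k$S has a polynomial-time $8r^2$-approximation, where $r$ is evaluated at a network of at most quadratic size.*

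*Proof.* Take a D$k$S instance with $h$ vertices and $k\ge2$. Create a node for each vertex, and a target for each edge, joined to the nodes of its two endpoints.

In case (i), direct these links toward the targets, with probability $1/2$ and threshold $3/4$. In case (ii), use probability $p=1/(8h)$ and threshold $2p-p^2$, so that $\varepsilon\le p/2$.

In both cases a target with two seeded endpoints is cumulatively active. Consider an unseeded target with at most one seeded endpoint. In case (i) it is reached with probability at most $1/2$. In case (ii) it needs an open link to a seeded endpoint or an open path of length two, so it is reached with probability at most $p+2hp^2=5p/4$. In neither case is it $\varepsilon$-active.

Replace each seeded target by its two endpoints. Then $s$ seeds that make $t$ targets $\varepsilon$-active give at most $2s$ vertices spanning at least $t$ edges.

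Let $\mathrm{opt}$ be the D$k$S optimum. By trying all $\eta$, the SM-CA algorithm gives at most $2rk$ vertices spanning at least $\mathrm{opt}$ edges. The IM-CA algorithm gives at most $2k$ vertices spanning at least $\mathrm{opt}/r$ edges. Pad the set to $k$ vertices if necessary. A random $k$-subset then spans at least $\mathrm{opt}/(8r^2)$ edges in expectation, and the method of conditional expectations finds such a subset. ∎

Manurangsi [20] showed that under the Exponential Time Hypothesis, D$k$S cannot be approximated within $h^{1/(\log\log h)^c}$ for some constant $c$. So, if this hypothesis holds for randomized algorithms, even a polylogarithmic ratio is impossible in both cases. In particular, the ratio $\varepsilon^{-O(1)}$ in Theorem 3 cannot be replaced by a polynomial in $\log(n/\varepsilon)$.

## 6 Conclusion and Future Work

Cumulative activation has constant-factor approximations on every network with symmetric influence, once a fixed additive slack in the thresholds is allowed. The reason is structural: in such networks, the effect of any seed set on most nodes can be reproduced by bundles of bounded size.

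Our exponent of $1/\varepsilon$ is too large to give a useful numerical guarantee, and we have run no experiments. Finding the best exponent in Theorem 1 is a natural next step. Our results also do not cover asymmetric probabilities on an undirected graph, such as those of the weighted cascade model. It would be interesting to know whether a bounded ratio between $p_{uv}$ and $p_{vu}$ is enough.
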